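\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Optimal Communication--Computation Scaling Law for Information Freshness in Static Single-Hop Cox Vehicular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensing information in a vehicular network must be both transmitted and computed, so its freshness depends on two resources. We determine how the minimum average Age of Information (AoI), over all causal sampling, association, power control and scheduling policies, scales with them. Vehicles and computing Road Side Units (RSUs) are static Poisson points on Poisson roads, with $n\ge1$ vehicles per RSU. The uplink is single-hop and interference-limited, and its fading is not known in advance. Let $K$ be the ratio of the transmission rate to the computation rate $\mu_2$. Even perfect pooling of the processors cannot give an AoI below $n/(2\mu_2)$. For large $K$, we prove that the optimum exceeds this value by a fraction $\exp(-\Theta(K^{2/3}))$, plus a term that is $\Theta(1/n)$ for constant computation times and $O(n^{-1/2})$ for exponential ones. If the servers are placed independently of the roads and vehicles, or if each vehicle uses only its own road, the fraction is $\Omega(1/K)$. In the dense-traffic limit, coming within a factor $1+\delta$ of perfect pooling therefore takes $K=\Theta(\log^{3/2}(1/\delta))$ with freely shared roadside servers, and $K=\Omega(1/\delta)$ in the other two cases.
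\end{abstract}

\section{Introduction}

Cooperative driving relies on sensor data that vehicles upload to Road Side Units (RSUs) for processing. The Age of Information (AoI) \cite{kaul} measures how old the latest processed sample is. An operator can lower it by buying bandwidth or by buying processors, and needs to know how much of one is required to make full use of the other.

Jiang, Yan, Liu, Hu and Peng \cite{jiang} studied this question for vehicles and RSUs on Poisson roads, the Cox model of \cite{chetlur}. They inserted a spatially averaged data rate into a transmission--computation tandem queue, derived an approximate average AoI, and concluded from numerical results that the two capacities should be matched. Isolated tandems were analyzed in \cite{kuang,zou}. For large random edge networks with prescribed access and association rules, latency scaling laws were derived in \cite{ko} and the mean AoI in \cite{dong}. AoI scheduling under interference, without computation, was treated in \cite{talak,yang}.

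These works do not say what the best policy can achieve when processors are shared. Random placement leaves some regions short of computation and others with a surplus. Spare bandwidth allows longer links, which move work between regions, but longer links also cause more interference. To our knowledge, the resulting tradeoff has not been characterized. We consider static nodes and a single-hop uplink, and write $K$ for the ratio of transmission rate to computation rate. Our contributions are the following.

\begin{itemize}
\item We prove a converse for all causal policies. Interference limits the work that can cross a boundary to order $\sqrt K$ per unit length. For large $K$, this forces a relative AoI loss of at least $\exp(-CK^{2/3})$ compared with perfect pooling.
\item We construct a policy with relative loss at most $\exp(-cK^{2/3})$, plus a term that vanishes as the number of vehicles per RSU grows. It uses a fixed association, equal powers and first-come-first-served (FCFS) processors.
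\item We show that the loss is at least $c/K$ for every stationary server deployment independent of the roads and vehicles, and also when vehicles use only their own road. For planar Poisson servers and dense traffic, this is sharp up to a factor $\log^3K$.
\end{itemize}

The exponent $2/3$ comes from combining the $\sqrt K$ limit with the $(\log N)^{3/4}$ law of Leighton and Shor \cite{ls}, which we use in a form due to Talagrand \cite{tal} and Ding and Wirth \cite{dw}. We also borrow the standard bound on age through throughput \cite{kadota,talak}, spatial packing and reuse arguments \cite{gk}, the idea of a highway system \cite{fdtt}, and dyadic matching as in \cite{hpps}.

\section{SYSTEM MODEL}

\subsection{Spatial Model}

The roads form a motion-invariant Poisson line process with mean length $\gamma$ per unit area. Given the roads, RSUs and vehicles form independent Poisson processes along them, with intensities $1$ and $n\ge1$. This fixes the unit of distance. We call this the \emph{roadside deployment}, and we also call RSUs \emph{servers}. All nodes are static, and $\Phi$ denotes the whole configuration.

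For a set $A$, let $L(A)$, $V(A)$ and $S(A)$ be its road length, number of vehicles and number of servers. Its load imbalance is
\begin{equation}
X(A)=V(A)/n-S(A).
\end{equation}

Transmissions take place in slots of length $1/\mu_1$. In a slot, a vehicle sends at most one update, addressed to one server, and a server is addressed by at most one vehicle. The update from vehicle $v$ to server $j$ is received if
\begin{equation}
P_vh_{vj}\|v-j\|^{-\alpha}\ge T\sum_{u\ne v}P_ug_{uj}\|u-j\|^{-\alpha}.
\label{sir}
\end{equation}
Here the sum is over transmitting vehicles, $P_u>0$ are their powers, $\alpha>2$ and $T>0$. As in \cite{jiang}, the desired link has Rician fading and interfering links have Rayleigh fading, so $g_{uj}$ is exponential. All gains have mean one and are independent over pairs and slots. Reception is acknowledged. Servers do not transmit in this band, and updates are not relayed between vehicles or between servers.

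\subsection{Transmission and Computation Temporal Model}

Each server computes one update at a time, without preemption. Its successive computation times are i.i.d., independent of everything else, with mean $1/\mu_2$ and standard deviation $\sigma/\mu_2$, where $0\le\sigma\le1$. This includes constant times and the exponential times of \cite{jiang}.

A \emph{policy} decides when vehicles sample, who transmits to whom and at what power, and which received updates are computed and when. It may be centralized and randomized, and may drop updates. It knows $\Phi$ and the past, but not the gains of the current or later slots, nor the durations of unfinished computations.

The age $\Delta_v(t)$ is $t$ minus the latest sampling time among the updates of $v$ computed by time $t$. It equals $t$ if there are none. With $W=[0,w)^2$, the average AoI per vehicle is
\begin{equation}
\bar\Delta=\limsup_{H\to\infty}\limsup_{w\to\infty}
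\frac{\E\sum_{v\in W}\int_0^H\Delta_v(t)\,dt}{n\gamma w^2H}.
\end{equation}
Let $\Delta^*$ be its infimum over policies. Define the rate ratio $K$ and the relative loss $\eps$ by
\begin{equation}
K=\frac{\mu_1}{\mu_2},\qquad \Delta^*=\frac{n}{2\mu_2}(1+\eps).
\end{equation}
The positive constants $c$, $C$ and $K_0$ depend only on $\gamma$, $\alpha$, $T$ and the Rician factor. Unnumbered constants may change from line to line. In all proofs we set $\mu_2=1$.

\section{PERFORMANCE ANALYSIS}

We first state the tradeoff. We then give the two lemmas behind the converse and the three lemmas behind the policy.

\subsection{Minimum Average Age of Information}

\begin{theorem}\label{main}
Consider the roadside deployment with any $n\ge1$ and $\sigma\in[0,1]$. For all $\mu_1,\mu_2>0$,
\begin{equation}
\frac{n}{2\min(\mu_1,\mu_2)}\le\Delta^*\le\frac{Cn}{\min(\mu_1,\mu_2)}.
\label{coarse}
\end{equation}
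For $K\ge K_0$,
\begin{align}
\eps&\ge \exp(-CK^{2/3})+\frac2n\one\{\sigma=0\},\label{low}\\
\eps&\le \exp(-cK^{2/3})+C\Big(\frac1n+\frac{\sigma}{\sqrt n}\Big).\label{up}
\end{align}
\end{theorem}

\begin{theorem}\label{blind}
Let $n\ge1$, $\sigma\in[0,1]$ and $K\ge K_0$. Then $\eps\ge c/K$ in each of the following cases.
\begin{enumerate}
\item[(a)] The servers are replaced by any stationary point process of intensity $\gamma$, independent of the roads and vehicles.
\item[(b)] The deployment is roadside, but each vehicle may address only servers on its own road.
\end{enumerate}
If the process in (a) is a planar Poisson process, then also
\begin{equation}
\eps\le C\Big(\frac{\log^3K}{K}+\frac1n+\frac{\sigma}{\sqrt n}\Big).
\label{upblind}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix A for the lower bounds and Appendix E for the upper bounds.
\end{proof}

We use two known results. For a union $A$ of grid squares, let $|A|$ be the number of squares and $\partial A$ the set of grid sides on its boundary. In an $N\times N$ array,
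\begin{equation}
|A|\le N|\partial A|/2,\qquad |A|\le|\partial A|^2/16.
\label{iso}
\end{equation}
Attach i.i.d.\ standard normal variables to the squares of the array, and let $Z(A)$ be their sum over $A$. For large $N$, with maxima over nonempty $A$,
\begin{equation}
\begin{split}
c(\log N)^{3/4}&\le\E\max_A\frac{Z(A)}{|\partial A|}\\
&\le\E\max_A\frac{|Z(A)|}{|\partial A|}\le C(\log N)^{3/4}.
\end{split}
\label{animal}
\end{equation}
For connected $A$ this is \cite[Thm.~1.6, Prop.~2.2, Eq.~(11)]{dw}. The ratio of a general set is a weighted average of the ratios of its components.

The second result is Talagrand's comparison theorem in the form \cite[Thm.~4.1]{liaw}. Let $\zeta$ have independent centered coordinates with sub-Gaussian norms at most $b$, and let $\mathcal T$ be a finite set containing $0$. With probability at least $1-e^{-u^2}$,
\begin{equation}
\max_{x\in\mathcal T}|\langle\zeta,x\rangle|\le Cb\Big(\E\max_{x\in\mathcal T}\langle Z,x\rangle+u\operatorname{diam}\mathcal T\Big).
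\label{compare}
\end{equation}

\subsection{Limits on Load Balancing}

This subsection applies to all deployments above. Fix a policy and a horizon $H$. Let $N_{vj}$ count the updates of $v$ that are first computed at $j$, by time $H$, with ties broken arbitrarily. Put
\[
\rho_{vj}=\frac{\E[N_{vj}\mid\Phi]}{H+1},\qquad
\out(A)=\sum_{v\in A,\ j\notin A}\rho_{vj}.
\]
By Lorden's renewal bound \cite{lorden}, a server completes at most $H+\sigma^2$ computations on average. Hence $\sum_v\rho_{vj}\le1$.

\begin{lemma}\label{flux}
Let $A$ be a finite union of grid squares of side $a\ge\sqrt K$. Let $e^+$ be the $\sqrt K$-neighborhood of a side $e$. Then
\begin{equation}
\out(A)\le\sum_{e\in\partial A}\big(S(e^+)+Ca\sqrt K\big)+CK|A|.
\end{equation}
In particular, $\E\out(Q)\le Ca\sqrt K$ for a fixed square $Q$ of side $a$.
\end{lemma}

\begin{proof}
In one slot, consider the vehicles of a square of side $d$ that transmit over links of length at least $d$. Order them by decreasing power. If the $i$th has link length $x$, all its predecessors are within $x+\sqrt2d\le3x$ of its receiver. By \eqref{sir}, it succeeds only if $g_1+\dots+g_{i-1}\le3^\alpha h/T$. These partial sums have the laws of the arrival times of a unit-rate Poisson process. Summing the probabilities over $i$ gives at most $1+3^\alpha/T$. Thus such links carry a total rate $\sum\rho_{vj}\le CK$.

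Now split the links leaving $A$ by length. Those shorter than $\sqrt K$ end in some $e^+$, so they carry at most $\sum_eS(e^+)$. For $d=2^i\sqrt K\le a$, a link that crosses $e$ and has length in $[d,2d)$ starts within $2d$ of $e$. That region is covered by $Ca/d$ squares of side $d$. Summing $CKa/d$ over $i\ge0$ gives $Ca\sqrt K$. Links longer than $a$ carry at most $CK$ per square of $A$.
\end{proof}

\begin{lemma}\label{dual}
Tile the plane by squares $B$ of side $R$, and let $\xi\ge0$. Suppose that for every $H$ and $B$ there is a set $A_B\subset B$, determined by $\Phi$, such that
\[
\E[X(A_B)-\out(A_B)]\ge\xi\gamma R^2.
\]
Then $\bar\Delta\ge\frac n2(1+\xi^2)+\one\{\sigma=0\}$.
\end{lemma}

\begin{proof}
Necessarily $\xi\le1$. Let $N_v=\sum_jN_{vj}$. The age is at least the time since the last counted completion, so $\int_0^H\Delta_v\ge H^2/(2N_v+2)$. Put $x_v=n\sum_j\rho_{vj}+n/(H+1)$. Jensen's inequality gives
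\[
\frac1H\E\Big[\int_0^H\Delta_v\,\Big|\,\Phi\Big]\ge\frac{H}{H+1}\cdot\frac{n}{2x_v}.
\]
For every bounded set $A$,
\begin{equation}
\sum_{v\in A}x_v\le nS(A)+n\out(A)+\frac{nV(A)}{H+1}.
\label{cap}
\end{equation}
Take $w$ to be a multiple of $R$, and let $A$ be the union of the sets $A_B$ in $W$. Then $\out(A)\le\sum_B\out(A_B)$. Apply $1/x\ge2\sqrt p-px$ with $p=1+2\xi\one_A$, and use $2\sqrt{1+2\xi}\ge2+2\xi-\xi^2$. With \eqref{cap} for $W$ and $A$, this yields
\begin{align*}
\sum_{v\in W}\frac1{x_v}\ge{}&\Big(1-\xi^2-\frac{3n}{H+1}\Big)V(W)\\
&+n[X(W)-\out(W)]\\
&+2\xi n[X(A)-\out(A)].
\end{align*}
Here $\E X(W)=0$, and $\E\out(W)=O(w)$ by Lemma~\ref{flux}. Take expectations, divide by $n\gamma w^2$, and let $w$ and then $H$ grow. The resulting lower bound is $1+\xi^2$.

If $\sigma=0$, an update has age at least one on completion. Then $\int_1^H\Delta_v\ge H-1+(H-1)^2/(2N_v+2)$, and the same argument gives the extra term.
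\end{proof}

\subsection{Association and Scheduling}

A \emph{dyadic square} of side $d=2^i$ is a square of the grid $d\mathbb Z^2$. Let $\ell$ be a large power of $16$, let $N$ be a power of two, and put $r=\ell^{3/4}$ and $R=N\ell$. Dyadic squares of sides $r$, $\ell$ and $R$ are called \emph{tiles}, \emph{cells} and \emph{blocks}.

Consider a block $B$ that contains vehicles and servers, and put $m=\lceil V(B)/S(B)\rceil$. Let $b_d$, for $d=1,2,4,\dots,\ell$, be positive integers. An \emph{association with budgets} $(b_d)$ gives every vehicle of $B$ a server in $B$ and a class $d$, subject to three conditions:
\begin{itemize}
\item each server has at most $m$ vehicles;
\item each link of class $d$ has length at most $5d$;
\item at most $mb_d$ links of class $d$ end in any dyadic square of side $d$.
\end{itemize}

\begin{lemma}\label{sched}
There is $c_2>0$ with the following property, for roadside or independent planar Poisson servers. Suppose that deterministic budgets satisfy $\sum_d(b_d+\log R)\le c_2K$, and that a block has an association with these budgets with probability at least $1-R^{-8}$. Then
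\[
\eps\le C\big(1/R+1/n+\sigma/\sqrt n\big).
\]
\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

To find associations, we shift load along selected roads. A \emph{domino} is a union of two cells that share a side. Take a road that crosses both short sides of a domino. The tile grid lines parallel to those sides cut its chord into $2\ell/r$ \emph{stretches}, each of length between $r$ and $1.2r$. The chord is a \emph{lane} if every stretch holds at least $nr/2$ vehicles.

\begin{lemma}\label{lanes}
There is $c_0>0$ such that, for large $\ell$, with probability at least $1-e^{-c\ell}$, a given domino has a family of $k=\lceil c_0\ell\rceil$ lanes of which at most $Cr$ meet any one tile.
\end{lemma}

\begin{proof}
See Appendix C.
\end{proof}

Give each vehicle of $B$ the mass $\omega=S(B)/V(B)$. Put $Y=\omega V-S$, so that $Y(B)=0$.

\begin{lemma}\label{assoc}
Let $\beta\ge1$ and $c_1=c_0/96$. Assume the following.
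\begin{enumerate}
\item[(i)] $n\omega\ge1/2$, and every domino containing a cell of $B$ has a family as in Lemma~\ref{lanes}.
\item[(ii)] Every dyadic square $Q\subset B$ of side $1\le d\le\ell$ has $|Y(Q)|\le\beta\ell\sqrt d$, and $S(Q)\le\beta\ell$ if $d=1$.
\item[(iii)] There is a flow between adjacent cells of $B$, of size at most $c_1\ell r$ on each edge, with net outflow $Y(Q)$ at each cell $Q$.
\end{enumerate}
Then $B$ has an association with budgets
\begin{equation}
b_d=\big\lceil C\beta\ell^{5/4}d^{1/4}+C\ell^{3/2}\one\{d=r\}\big\rceil .
\label{budget}
\end{equation}
These satisfy $\sum_db_d\le C\beta\ell^{3/2}$.
\end{lemma}

\begin{proof}
See Appendix D.
\end{proof}

\section{DISCUSSION OF RESULTS}

Table~\ref{tab} inverts Theorems~\ref{main} and~\ref{blind} in the limit $n\to\infty$. All rows have the same number of processors per unit area.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
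\caption{Rate ratio $K$ needed for a small relative loss $\delta$}
\label{tab}
\centering
\begin{tabular}{|l|c|}
\hline
Servers & Required $K$\\
\hline
Roadside, freely shared & $\Theta(\log^{3/2}(1/\delta))$\\
\hline
Roadside, own road only & $\Omega(1/\delta)$\\
\hline
Stationary, independent of the traffic & $\Omega(1/\delta)$\\
\hline
Independent planar Poisson & $1/\delta$, up to $\log^3(1/\delta)$\\
\hline
\end{tabular}
\end{table}

The proofs explain the gap. A region of size $R$ can export work of order $R\sqrt K$. Its road length fluctuates by $R^{3/2}$, so servers placed without regard to the roads can be pooled only up to $R\approx K$. Roadside servers fluctuate together with the demand, and this term cancels. The worst remaining imbalance is of order $(\log R)^{3/4}$ per unit of boundary, so pooling extends to $\log R\approx K^{2/3}$.

A single link range is not enough to attain this. In the Cox model, a vehicle has no RSU within distance $x$ with probability $e^{-\Theta(x)}$. Links of length $O(\sqrt K)$ would leave a fraction $e^{-O(\sqrt K)}$ of the vehicles unserved. This is why the policy schedules many classes of links.

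The tandem formula of \cite{jiang} is symmetric in the two rates, and the benefit of further transmission capacity there is of order $1/\mu_1$. By \eqref{coarse}, the symmetry survives network-wide optimization up to a constant factor. The $1/\mu_1$ behavior does not survive for dense traffic and shared roadside servers.

\section{CONCLUSION}

We have bounded the minimum average AoI of a static single-hop Cox vehicular network over all causal policies. With roadside servers and dense traffic, its relative distance from perfect pooling is $\exp(-\Theta((\mu_1/\mu_2)^{2/3}))$. Placing the servers independently of the traffic, or confining vehicles to their own road, makes this distance at least of order $\mu_2/\mu_1$.

These are scaling laws. The constants have not been optimized, and the stretched exponential dominates \eqref{up} only when $n$ is large. For random computation times we have not determined the sharp dependence on $n$. Mobility and relaying are not covered.

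\section*{Appendix}

\subsection{Proof of the lower bounds}

The variance of $L(A)$ is the integral of the squared chord length against the line intensity. For convex $A$, it is therefore at most
\begin{equation}
C\operatorname{area}(A)\int_0^\pi(\text{longest chord in direction }\theta)\,d\theta .
\label{var}
\end{equation}
For a square of side $a$, scaling shows that the $i$th cumulant of $L$ is a positive constant times $a^{i+1}$.

\emph{Bound \eqref{coarse}.} Lemma~\ref{dual} with $A_B=\emptyset$ gives $\bar\Delta\ge n/2$. A server receives at most one update per slot, so \eqref{cap} also holds with $KS(A)$ in place of $S(A)$. Using $1/x\ge2/K-x/K^2$ in the same proof gives $\bar\Delta\ge n/(2K)$.

\emph{Bound \eqref{low}.} Put $N=\lceil\exp(C_1K^{2/3})\rceil$ and $a=N^4$, where $C_1$ is a large constant. Let $B$ be an $N\times N$ array of squares of side $a$. Since $a\ge N\sqrt K$, Lemma~\ref{flux} and \eqref{iso} show that every union $A$ of these squares has
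\[
\out(A)\le U|\partial A|,\qquad U=\max_eS(e^+)+Ca\sqrt K,
\]
where $e$ ranges over the $O(N^2)$ sides in the array.

A chord of $e^+$ at angle $\theta$ to $e$ has length at most
\[
\min(3a,2\sqrt K/\sin\theta)\le C(a\sqrt K/\sin\theta)^{1/2}.
\]
By \eqref{var}, the variance of $S(e^+)$, which is $\E L(e^+)+\operatorname{Var}L(e^+)$, is at most $C(a\sqrt K)^{3/2}$. Bounding the largest deviation by the root of the sum of squared deviations gives
\[
\E U\le Ca\sqrt K+CN(a\sqrt K)^{3/4}\le Ca\sqrt K.
\]

Given the roads, the variables $X(Q)$ of the $N^2$ squares are independent. By the $L^1$ Berry--Esseen theorem, a Poisson law is within an absolute constant, in Wasserstein-1 distance, of the normal law with the same mean and variance. We can thus couple the $X(Q)$ with i.i.d.\ standard normal variables $Z(Q)$, independent of the roads, so that
\[
\E\big|X(Q)-\sqrt{(1+1/n)L(Q)}\,Z(Q)\big|\le C.
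\]
Also $\E|\sqrt{L(Q)}-a\sqrt\gamma|\le C\sqrt a$, because $\operatorname{Var}L(Q)\le Ca^3$. The errors of all squares add up to at most $CN^2\sqrt a=Ca$. Let $G=\max_AX(A)/|\partial A|$. By \eqref{animal},
\[
\E(G-U)\ge ca(\log N)^{3/4}-Ca\sqrt K\ge a
\]
if $C_1$ is large enough.

Let $A_B$ be a maximizer if $G>U$, and the empty set otherwise. Then $X(A_B)-\out(A_B)\ge(G-U)^+$. Lemma~\ref{dual} applies with $R=Na$ and $\xi=1/(\gamma N^6)$, which proves \eqref{low}.

\emph{Theorem~\ref{blind}.} Let $B$ be a square of side $a=C_2K$.

In case (a), take $A_B=B$ if $X(B)>0$, and $A_B=\emptyset$ otherwise. Conditioning on the roads and applying Jensen's inequality gives $\E X(A_B)\ge\E(L(B)-\gamma a^2)^+$. The centered variable $L(B)-\gamma a^2$ has variance $ca^3$ and fourth moment at most $Ca^6$. H\"older's inequality then gives $\E X(A_B)\ge ca^{3/2}$.

In case (b), let $A_B$ be the union of the road chords $I$ of $B$ with $X(I)>0$. On average, at least $ca$ chords are longer than $a/2$. Given the roads, each of them has $\E X(I)^+\ge c\sqrt a$. Again $\E X(A_B)\ge ca^{3/2}$.

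In both cases, a link that leaves $A_B$ also leaves $B$. Hence $\E\out(A_B)\le Ca\sqrt K$. For large $C_2$, Lemma~\ref{dual} applies with $\xi=c/\sqrt a$ and gives $\eps\ge c/K$. \qed

\subsection{Proof of Lemma~\ref{sched}}

For a square $Q$ of side $x\ge1$, the variable $L(Q)$ is compound Poisson, with jumps at most $\sqrt2x$ and variance at most $Cx^3$. Bernstein's inequality gives
\begin{equation}
\Pp\big(|L(Q)-\gamma x^2|>C(x^{3/2}\sqrt u+xu)\big)\le2e^{-u}.
\label{bern}
\end{equation}
Together with Poisson tail and moment bounds, this gives, for both deployments,
\begin{equation}
\begin{gathered}
\Pp(S(Q)<\gamma x^2/2)\le Ce^{-cx},\\
\E X(Q)^2\le Cx^3,\qquad \E V(Q)^8\le C(nx^2)^8.
\end{gathered}
\label{mom}
\end{equation}
Call a block \emph{good} if it has an association with the given budgets and $S(B)\ge\gamma R^2/2$. Otherwise call it \emph{bad}. Then $\Pp(\text{bad})\le CR^{-8}$.

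\emph{Rounds.} Suppose that at most one link, of length at most $5d$, ends in each dyadic square of side $d$. Use equal powers, and activate the squares in $q^2$ slots according to their indices modulo $q$. For $q\ge14$, the mean interference is at most $C(qd)^{-\alpha}$, since $\alpha>2$. The signal is at least $h(5d)^{-\alpha}$. By Markov's inequality, a large constant $q$ makes each link succeed with probability at least $1/2$, given the past. We call these $q^2$ slots a \emph{round}.

\emph{Colors.} In a good block, split the class-$d$ links ending in each dyadic square of side $d$ into $b_d$ groups of at most $m$ links. The links are the edges of a bipartite multigraph between groups and servers, with maximum degree at most $m$. By K\"onig's theorem it has a proper edge coloring with $m$ colors. Each color has at most one link per server, and at most $b_d$ class-$d$ links per square of side $d$.

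\emph{Policy.} Divide time into frames of length $s=1+\sigma/\sqrt n$. Each contains at least $K-2$ whole slots. Every $R$th frame is a \emph{rescue} frame, and the others are \emph{regular}.

In a regular frame, each good block takes its next color in cyclic order. The vehicles of that color sample at the start of the frame. Class $d$ receives $\lceil8(b_d+\log R)\rceil$ rounds, during which each square of side $d$ serves its links in turn and repeats failed transmissions. These rounds fit into the frame if $c_2$ is small. By Hoeffding's inequality, a given update remains undelivered with conditional probability at most $1/R$. In that case it is dropped.

In a rescue frame, one integer $i\ge0$ is drawn for the whole network, with probability $2^{-i-1}$. Consider the dyadic squares of side $2^iR$ that contain both a vehicle and a server. In each, a uniformly chosen vehicle samples and transmits to a server of that square. This takes one round.

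A server receives at most one update per frame. At the end of the frame it adds this update to its FCFS queue, or adds a dummy job if it received none. The queue is then a D/G/1 queue independent of the radio events. By Kingman's bound \cite{kingman}, the mean wait of every job is at most $\sigma^2/(2(s-1))=\sigma\sqrt n/2$. The wait is zero if $\sigma=0$.

\emph{Age.} Let $t_v(u)$ be the completion time of the first delivered update of $v$ sampled after time $u$. Then $\Delta_v(t)\le\int_0^t\one\{t_v(u)>t\}\,du$, so
\begin{equation}
\int_0^H\Delta_v(t)\,dt\le\int_0^H(t_v(u)-u)\,du.
\label{forward}
\end{equation}
The mean time from sampling that update to completing it is at most $3+\sigma\sqrt n$. It remains to bound the time from $u$ until it is sampled.

In a good block, the regular turns of a vehicle are at most $p=s(mR/(R-1)+1)$ apart. Averaged over $u\in[0,H]$, the wait for the next turn is at most $p/2+p^2/H$. Failures add at most $p/(R-1)$ in mean. The term $p^2/H$ disappears in the limit by \eqref{mom}. The rest is at most
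\[
\frac m2\Big(1+\frac CR+\frac{C\sigma}{\sqrt n}\Big)+C.
\]
Now $V^2/S=n^2(S+2X+X^2/S)$ on $B$, and $\E X(B)=0$. Hence \eqref{mom} gives
\[
\E[\one_{\rm good}\,mV(B)]\le n\gamma R^2\big(n(1+C/R)+1\big).
\]

In a bad block $B$, let $Q_i$ be the dyadic square of side $2^iR$ containing $B$. Let $I$ be the least $i\ge0$ with $S(Q_i)>0$. A rescue frame delivers an update of a given vehicle of $B$ with probability at least $2^{-I-2}/V(Q_I)$. Its mean wait is therefore at most $sR2^{I+2}V(Q_I)$. By \eqref{mom}, $\Pp(I\ge i)\le Ce^{-c2^i}$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}
\E[\one_{\rm bad}\,sR2^{I+2}V(Q_I)^2]\le Csn^2R^5\,\Pp(\text{bad})^{1/2}.
\label{rescue}
\end{equation}
After division by $n\gamma R^2$, this is at most $Cn/R$.

Inserting these bounds into \eqref{forward} gives $\bar\Delta\le n/2+C(n/R+1+\sigma\sqrt n)$. \qed

\subsection{Proof of Lemma~\ref{lanes}}

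Take the domino to be $[0,2\ell]\times[0,\ell]$. Describe a crossing road by its heights $(y_0,y_1)\in[0,\ell]^2$ on the short sides. In these coordinates the line intensity is $\gamma\cos^3\theta/(2\pi\ell)$, where $|\tan\theta|\le1/2$. Crossing roads fail to be lanes independently, each with probability at most $(2\ell/r)e^{-r/8}\le1/2$. The lanes thus form a Poisson process of intensity at least $c/\ell$.

Divide $[0,\ell]^2$ into $\ell$ boxes of side $\sqrt\ell$. They are occupied independently, each with probability at least $c$. For small $c_0$, at least $k$ boxes are occupied except with probability $e^{-c\ell}$. Choose one lane from each of $k$ occupied boxes.

If a lane meets a tile whose center has abscissa $2\ell t$, then $(1-t)y_0+ty_1$ lies in a fixed interval of length $2r$. This defines a strip of width at most $3r$. Since $r\ge\sqrt\ell$, the strip meets at most $Cr$ boxes. \qed

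\subsection{Proof of Lemma~\ref{assoc}}

\emph{Step 1: a flow on stretches.} Treat stretches of different families as different nodes. For a cell $Q$ in a domino $D$, let $u_{D,Q}$ be the uniform probability distribution on the $k\ell/r$ stretches of the family of $D$ that lie in $Q$. Write $u_Q$ for $u_{D,Q}$ when $D$ consists of $Q$ and its right neighbor.

We use two kinds of moves. If $D=Q\cup Q'$, then $u_{D,Q}$ can be carried to $u_{D,Q'}$ along the lanes of $D$.

If $D$ and $D'$ are perpendicular dominoes containing $Q$, pair their lanes arbitrarily. In each pair, one lane crosses $Q$ horizontally and the other vertically, so they intersect in $Q$. Joining two stretches at that intersection turns the stretches of the pair into a tree. Along these trees, $u_{D,Q}$ can be carried to $u_{D',Q}$.

In either move, flow passes only between stretches that touch. Each lane or pair carries mass $1/k$, so every stretch has inflow and outflow at most $1/k$.

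For adjacent cells, three moves carry $u_Q$ to $u_{Q'}$, using only stretches in $Q\cup Q'$. Weight these moves by the flow in (iii) and add them. We obtain a flow $J$ whose net outflow is $\sum_QY(Q)u_Q$. Each cell has at most four edges, so every stretch has inflow and outflow at most $12c_1\ell r/k\le r/8$.

\emph{Step 2: a single displacement.} For each ordered pair of stretches $(\tau,\tau')$, take mass $J(\tau,\tau')$ evenly from the vehicles of $\tau$. Deposit it evenly at the positions of the vehicles of $\tau'$.

A road cannot be a lane of both a horizontal and a vertical domino, so a vehicle belongs to at most two stretches. It gives up at most $2(r/8)/(nr/2)=1/(2n)\le\omega$. All the mass taken can therefore be original mass. Each portion moves at most once, by a distance at most $3r$. By (i), a tile receives displaced mass at most $Cr^2=C\ell^{3/2}$.

Let $\nu$ be the resulting measure. For a cell $Q$ we have $\nu(Q)=\omega V(Q)-Y(Q)=S(Q)$. A dyadic square $Q'\subset Q$ of side $d$ overlaps at most $\max(1,d/r)$ stretches of each lane. Hence
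\[
|\nu(Q')-\omega V(Q')|\le|Y(Q)|\max(r,d)/\ell .
\]
With (ii), this gives
\begin{equation}
\begin{split}
|\nu(Q')-S(Q')|&\le\beta\ell\sqrt d+\beta\sqrt\ell\max(r,d)\\
&\le2\beta\ell^{5/4}d^{1/4}.
\end{split}
\label{disc}
\end{equation}

\emph{Step 3: local matching.} For $d=1,2,4,\dots,\ell$ in turn, match as much of the remaining mass of $\nu$ and $S$ as possible inside each dyadic square of side $d$. After its turn, a square $Q'$ has unmatched mass $|\nu(Q')-S(Q')|$. Everything is thus matched at level $\ell$. By \eqref{disc} for the four children, and by (ii) when $d=1$, the mass matched in one square at level $d$ is at most $8\beta\ell^{5/4}d^{1/4}$.

Compose this matching with the displacement, splitting mass proportionally. A portion matched at level $d$ gets class $d$ if it was not displaced, and class $\max(d,r)$ if it was. If a portion of class $d$ ends in a dyadic square of side $d$, its vehicle is within $3d$ of that square. The total class-$d$ mass ending there is at most the budget \eqref{budget}.

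\emph{Step 4: rounding.} Form a network in which each vehicle supplies one unit. Each dyadic square of side $d\le\ell$ in $B$ is a node of capacity $mb_d$. It accepts flow from vehicles within distance $3d$ and passes it to its own servers. Each server absorbs at most $m$ units.

Since $1/\omega\le m$, dividing the plan of Step 3 by $\omega$ gives a feasible flow. The capacities are integers, so an integral feasible flow exists. Its class-$d$ links have length at most $3d+\sqrt2d\le5d$, and it is the required association. \qed

\subsection{Proof of the upper bounds}

\emph{Bound \eqref{coarse}.} Use only the rescue frames of Appendix B, with $R=1$ and $s=\max(2,(q^2+2)/K)$. The mean time spent in a server is at most $2$. Treating every block as bad, \eqref{forward} and \eqref{rescue} give $\bar\Delta\le Cns$.

\emph{Bound \eqref{up}.} Let $N$ be the largest power of two not exceeding $e^{\kappa\ell}$. We first choose $\kappa$ small and then take $\ell$ large. Until $\kappa$ is fixed, constants do not depend on it. We verify the hypotheses of Lemma~\ref{assoc} with $\beta=C$.

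Except with probability $N^2e^{-c\ell}$, every cell of $B$ meets at most $C\ell$ roads. Condition on such roads. Every dyadic square $Q\subset B$ of side $1\le d\le\ell$ then has $L(Q)\le C\ell d$. Since $n\ge1$, we have $\log\E e^{tX(Q)}\le2L(Q)t^2$ for $|t|\le1$. Therefore
\begin{equation}
\Pp(|X(Q)|>x)\le2\exp\Big(-\min\Big\{\frac{x^2}{8L(Q)},\frac x2\Big\}\Big).
\label{tail}
\end{equation}
By \eqref{tail} and a Poisson tail bound, except with probability $CR^2e^{-c\ell}$ all these squares satisfy
\begin{equation}
|X(Q)|\le\ell\sqrt d,\qquad V(Q)\le Cn\ell d.
\label{local}
\end{equation}

For cells, consider the independent variables $X(Q)\one\{|X(Q)|\le\ell^2\}$. They equal $X(Q)$ when \eqref{local} holds. By \eqref{tail}, they have sub-Gaussian norms at most $C\ell$ and means of size at most $e^{-c\ell^2}$. Center them and apply \eqref{compare} with $u=\sqrt\ell$ and
\[
\mathcal T=\{0\}\cup\{\one_A/|\partial A|:A\ne\emptyset\}.
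\]
This set has diameter at most $1/2$ by \eqref{iso}. Centering changes each ratio by at most $Ne^{-c\ell^2}\le1$. By \eqref{animal}, outside a further event of probability $e^{-\ell}$, every union $A$ of cells satisfies
\begin{equation}
|X(A)|\le F|\partial A|,\qquad F=C\kappa^{3/4}\ell^{7/4}.
\label{cut}
\end{equation}

Now remove the conditioning and intersect with the events of Lemma~\ref{lanes}. The total failure probability is at most $CR^2e^{-c\ell}$, which is at most $R^{-8}$ for small $\kappa$ and large $\ell$.

The lanes give $V(B)\ge cnR^2$, and \eqref{cut} gives $|X(B)|\le4NF$. Hence $n\omega=1-nX(B)/V(B)\ge1/2$, which proves (i). Next,
\[
Y(A)=X(A)-X(B)V(A)/V(B).
\]
On any subset of one cell, the last term has size at most $CF/N\le1$. Thus \eqref{local} gives (ii). For unions of cells, \eqref{iso} and \eqref{cut} give $|Y(A)|\le CF|\partial A|$.

To obtain (iii), let $z$ be the number of sides separating $A$ from $B\setminus A$. We claim that
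\[
\min(|\partial A|,|\partial(B\setminus A)|)\le5z.
\]
If $z\ge N$, this follows from $|\partial A|\le z+4N$. If $z<N$, some row and some column lie entirely in one of the two sets. Since rows meet columns, all such rows and columns lie in the same set. The other set reaches the boundary of $B$ only in the remaining rows and columns, of which there are at most $z$. Its boundary has at most $3z$ sides, which proves the claim.

Since $Y(A)=-Y(B\setminus A)$, it follows that $|Y(A)|\le CFz$ for all $A$. By the max-flow min-cut theorem, there is a flow with net outflow $Y$ and size at most $CF$ on each edge. For small $\kappa$ this is at most $c_1\ell^{7/4}=c_1\ell r$, so (iii) holds.

Fix such a $\kappa$. The budgets satisfy $\sum_d(b_d+\log R)\le C\ell^{3/2}$. Let $\ell$ be the largest power of $16$ for which the right side is at most $c_2K$. Then $\ell\ge cK^{2/3}$ and $R\ge\exp(cK^{2/3})$. Lemma~\ref{sched} gives \eqref{up}.

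\emph{Bound \eqref{upblind}.} Now let $N$ be the largest power of two not exceeding $\kappa\sqrt\ell/\log^2\ell$. Apply \eqref{bern} with $u=20\log\ell$, and Poisson tail bounds at the same level, to the $O(\ell^3)$ dyadic squares $Q\subset B$ of side $1\le d\le R$. With probability at least $1-R^{-8}$, all lane families exist and all these squares satisfy
\[
|V(Q)/n-\gamma d^2|+|S(Q)-\gamma d^2|\le Cd^{3/2}\log\ell .
\]
Then $|n\omega-1|\le CR^{-1/2}\log\ell$ and $|Y(Q)|\le Cd^{3/2}\log\ell$. This gives (i), and (ii) with $\beta=C\log\ell$.

For $\ell\le d\le R$, let $y_d$ be the function on cells that spreads $Y(Q)$ evenly over each dyadic square $Q$ of side $d$. Thus $y_\ell=Y$ and $y_R=0$. In a square of side $2d$, the difference $y_d-y_{2d}$ is the net outflow of three transfers between adjacent children, each of mass at most $Cd^{3/2}\log\ell$. Spread each transfer evenly over $d/\ell$ rows or columns of cells. It then puts at most $C\ell\sqrt d\log\ell$ on an edge. Summing over $d$ gives a flow with net outflow $Y$ and edge sizes at most
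\[
C\ell\sqrt R\log\ell\le C\sqrt\kappa\,\ell^{7/4}.
\]
So (iii) holds for small $\kappa$.

The budgets now satisfy $\sum_d(b_d+\log R)\le C\ell^{3/2}\log\ell$. Let $\ell$ be the largest power of $16$ for which this is at most $c_2K$. Then $R\ge cK/\log^3K$, and Lemma~\ref{sched} gives \eqref{upblind}. \qed

\end{document}
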